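# On the Long-Tail Origin of the Generalization Disagreement Equality in Linear Heads with Random Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two classifiers trained from different seeds often disagree about as often as either one errs. Jiang, Baek and Kolter attributed this Generalization Disagreement Equality (GDE) to long-tailed features, using a model whose learning rule is postulated. We prove such an explanation for linear heads trained by gradient methods on a fixed representation. Features may overlap and be correlated arbitrarily. Labels come from a linear teacher with independent Gaussian weights on the rare features.

First, under a long-tail condition and a margin condition, a typical iterate of single-pass SGD from a large random initialization predicts as if it had the teacher's weights on the dominant features and its initial weights on the rest. This gives calibration and a single closed form for both accuracy and agreement. For binary tasks with unit-norm features and a fully Gaussian teacher, we characterize the feature spectra for which GDE holds over all input distributions and training times. Zipf's law is the only power law among them.

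Second, we study population gradient flow on the perceptron loss with a fully Gaussian teacher. On every input distribution, the loss form of GDE is equivalent to a learning curve that is flat in logarithmic time. Under the margin condition, either property makes the flow's predictions close to those of a Bayesian posterior sample.

## 1 Introduction

Test error is defined through labels, yet it can often be measured without them. One trains a model twice and counts how often the two copies disagree on unlabeled data [1, 2]. This equality follows if the ensemble of training runs is calibrated [2]. However, no run is trained to make the ensemble calibrated, so that assumption needs an explanation of its own.

Jiang, Baek and Kolter [3] looked for the explanation in the data. They defined features as principal components of last-layer activations and found their frequencies to be long-tailed. They then proposed that a model acquires features according to their frequency and guesses when it lacks them. Their framework has two classes, two types of features and a free function describing how guesses agree. GDE appears numerically for suitable parameters. This leaves open whether gradient training behaves in this way, and which feature distributions produce GDE.

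We answer both questions for linear heads labeled by a teacher with Gaussian weights on the rare features. We first show that on long-tailed features, under a margin condition, single-pass SGD from a large initialization predicts like an explicit *twin* of the teacher (Theorem 4.1). The twin shares the teacher's dominant weights and takes its rare weights from the initialization. The teacher and the twins are exchangeable, which gives GDE and calibration.

The relevant measure of the tail is $\omega=\max_i i\lambda_i$, where $\lambda_i$ are the eigenvalues of the features. For binary tasks with unit-norm features and a fully Gaussian teacher, GDE holds uniformly over input distributions and training times exactly when $\omega\to0$ (Theorem 4.2).

We then fix one input distribution and consider gradient flow on the population perceptron loss, again with a fully Gaussian teacher. Two runs score each other as the labels score them if and only if the learning curve is flat in logarithmic time (Theorem 5.2). Under the margin condition, the flow then predicts like a posterior sample, given a noisy observation of the correlations between classes and features (Theorem 5.1).

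Throughout, the representation is fixed, and learning a feature means learning its weight. The results do not cover end-to-end representation learning or training to interpolation.

## 2 Related Works

**Disagreement and calibration.** Nakkiran and Bansal [1] observed GDE for independent training sets and proved it for nearest neighbors under regularity conditions. Jiang et al. [2] derived it from calibration. Lee et al. [4] computed disagreement for random-feature regression with Gaussian inputs. Eaton et al. [5] bounded disagreement by the local decrease of a learning curve for strongly convex losses. In our setting disagreement stays large, and the learning curve controls its *difference* from the error. We also prove a converse. Babichev and Bach [6] studied a different mechanism, in which averaging over SGD noise removes the bias of predictions.

**Optimization as posterior sampling.** For linear models with squared loss, optimizing from a prior sample yields an exact posterior sample [7]. Related constructions exist for wide networks [8]. These results depend on Gaussian conjugacy, which classification lacks. Our teacher assumption is the analogue of their prior assumption, but the scales of teacher and initialization need not match. Wang and Holmes [9] construct approximate posteriors from near-optimal algorithms by an additional resampling procedure. We analyze the unmodified training run.

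**Long tails.** Long-tailed frequencies underlie accounts of memorization [10] and of scaling laws [11]. Splitting a spectrum into a learned head and a noise-like tail is familiar from benign overfitting [12]. We know of no earlier necessary and sufficient condition on the feature spectrum for GDE.

## 3 Connecting Training to the Feature Spectrum

**Notations.** There are $K\ge2$ classes, identified with the standard basis of $\mathbb R^K$. Norms and inner products are Euclidean or Frobenius. The symbol $\mathbb E_x$ averages over an input $x\sim\mathcal D$, and $\mathbb E$ averages over all randomness. We write $C$ for absolute constants and $C_K$ for constants that depend only on $K$.

**Features.** The representation $\varphi(x)\in\mathbb R^d$ satisfies $\mathbb E_x\|\varphi\|^2\le1$. As in [3], the features are its principal components. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb E_x[\varphi\varphi^\top]$, and set
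$$\lambda_{d+1}=0,\qquad \omega=\max_i\, i\lambda_i\le 1 .$$
For one-hot features, $\lambda_i$ is the frequency of feature $i$. None of our bounds depends on $d$.

**Labels.** A teacher $W^\star\in\mathbb R^{K\times d}$ assigns the label $y(x)=\arg\max W^\star\varphi(x)$. Let $\Pi$ project onto the top $c$ principal components, which we call *dominant*. The others are *rare*. The teacher is *$c$-generic* if
$$W^\star=U+Z^\star(I-\Pi),$$
where $Z^\star$ has independent $N(0,1)$ entries and $U=U\Pi$ is any fixed or random matrix independent of $Z^\star$. Rescaling the teacher does not change the labels, so unit variance is only a normalization.

The *standard* teacher has independent $N(0,1)$ entries throughout. It is $c$-generic for every $c$.

The *margin condition* with constant $\Lambda\ge1$ says that, for all $u>0$, the two largest entries of $W^\star\varphi(x)$ are within $u$ of each other with probability at most $\Lambda u$. For the standard teacher and unit-norm features, it always holds with $\Lambda=3\sqrt{\log K}$ (Lemma A.1).

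**Training.** SGD starts from a standard Gaussian matrix $W_0$ and iterates
$$W_{j+1}=W_j+\eta\,\big(y(x_j)-p(W_j\varphi(x_j))\big)\,\varphi(x_j)^\top .$$
Here $p(f)=\operatorname{softmax}(\sigma f)$, and we put $\tau=(\log K)/\sigma$. After multiplying the weights by $\sigma$, this is cross-entropy training with initialization variance $\sigma^2$ and learning rate $\sigma\eta$. At a fixed learning rate, a large initialization therefore makes both $\eta$ and $\tau$ small. We also allow the perceptron rule $p(f)=\arg\max f$, for which $\tau=0$.

Each run sees $n$ i.i.d. inputs, independent of the teacher and the initializations. Two runs have independent initializations. Their data may be identical, reordered or independent. Both are evaluated at a common step $j$, drawn uniformly from $\{0,\dots,n-1\}$, and predict $\hat y(x)=\arg\max W_j\varphi(x)$. The training time is $t=\eta n$. Accuracy and agreement are the random variables
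$$\mathsf{Acc}=\mathbb P_x(\hat y_1=y),\qquad \mathsf{Agr}=\mathbb P_x(\hat y_1=\hat y_2).$$

## 4 A Spectral Framework of Feature Learning

The *twin* of a run is the matrix
$$W'=U+W_0(I-\Pi),\qquad y'(x)=\arg\max W'\varphi(x).$$
It knows the dominant features and guesses with the rare ones. Given $U$, the teacher and the twins of different runs are i.i.d.

### 4.1 Analytical form of accuracy and agreement

Let $r(x)=\|(I-\Pi)\varphi(x)\|$ be the size of the rare part of $x$, and let $h(x)=\mathbb E[y'(x)\mid U]$. With $\Phi$ the normal distribution function and $r(x)>0$,
$$h_k(x)=\int\prod_{l\ne k}\Phi\Big(z+\frac{(U\varphi(x))_k-(U\varphi(x))_l}{r(x)}\Big)\,d\Phi(z).$$
If $r(x)=0$, then $h(x)=y(x)$. Define $Q=\mathbb E_x\|h(x)\|^2$.

**Theorem 4.1.** *Let the teacher be $c$-generic and satisfy the margin condition. For SGD with $t\ge1$, put*
$$\delta=\frac{\mathbb E\|U\|^2+Kc}{t}+\big(t\lambda_{c+1}\log K\big)^{1/3}+\eta+\tau .$$

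1. *A run predicts like its twin: $\mathbb P(\hat y\ne y')\le9\sqrt{\Lambda\delta}$.*
2. *Accuracy and agreement have the same closed form:*
$$\mathbb E|\mathsf{Acc}-Q|+\mathbb E|\mathsf{Agr}-Q|\le C\sqrt{\Lambda\delta}.$$
3. *The ensemble is calibrated. Let $\hat h(x)$ be the average of $\hat y(x)$ over the initialization alone. For every 1-Lipschitz map $g$ from the simplex to the unit ball of $\mathbb R^K$,*
$$\mathbb E\big|\mathbb E_x\langle y-\hat h,\,g(\hat h)\rangle\big|\le C\sqrt{\Lambda\delta}.$$

The absolute values are inside the expectations. The theorem therefore applies to a typical individual task and an individual pair of runs.

Consider a two-level spectrum like that of [3], with $t_d$ dominant features and all other eigenvalues at most $1/t_r$. Suppose that the dominant weights are of order one and that $\eta,\tau$ are small. Then $\delta$ is small throughout the window $Kt_d\ll t\ll t_r/\log K$. An input may mix both types of features, and a feature may occur in every class.

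### 4.2 Which tails are long enough

A separation between the two types of features is not needed.

**Theorem 4.2.** *Let the teacher be standard and let $\|\varphi(x)\|=1$ for all $x$.*

1. *For every input distribution and every $t\ge1$, SGD satisfies*
$$\mathbb E|\mathsf{Acc}-\mathsf{Agr}|\le C_K\big(\omega^{1/8}+\sqrt{\eta+\tau}\big).$$
2. *Let $K=2$ and $\eta\le1/32$. For every spectrum with $\sum_i\lambda_i=1$, there are an input distribution with that spectrum and a time $t\ge1$ such that*
$$\mathbb E[\mathsf{Acc}-\mathsf{Agr}]\ge\omega/C .$$

*Hence, for $K=2$ and $\eta,\tau\to0$, a sequence of spectra gives GDE uniformly over input distributions and times $t\ge1$ if and only if $\omega\to0$.*

For a power law $\lambda_i\propto i^{-a}$ on $d\to\infty$ features, $\omega\to0$ exactly when $a=1$, which is Zipf's law.

The equality holds at nontrivial error levels. Take $K=2$ in this setting and let $T=\sum_{i>c}\lambda_i$. The formula for the signs of two correlated Gaussians gives
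$$1-\mathbb EQ=\frac1\pi\,\mathbb E_x\arccos\big(1-r(x)^2\big)\in\Big[\frac T2,\ \frac12-\frac{1-T}{\pi}\Big].$$
Under Zipf's law with $t=d^\alpha$ and $0<\alpha<1$, the value of $c$ used in the proof gives $T\to1-\alpha$. The error thus stays away from both zero and chance while the GDE gap vanishes.

## 5 Disagreement and Scaling

The converse in Theorem 4.2 concerns the worst distribution with a given spectrum. We now give a criterion for each individual distribution. In this section the teacher is standard.

We use the continuous-time, population version of the perceptron rule. Define
$$\Psi(W)=\mathbb E_x\max_k(W\varphi)_k,\qquad b=\mathbb E_x[y\varphi^\top],\qquad \mathcal L(W)=\Psi(W)-\langle b,W\rangle .$$
The function $\mathcal L$ is the perceptron loss. Its gradient flow from a standard Gaussian $W_0$ is
$$\dot W_t=\mathbb E_x[(y-p_t(x))\varphi^\top],$$
where the probability vector $p_t(x)$ is supported on the largest entries of $W_t\varphi(x)$. At ties, $p_t$ realizes the subgradient of least norm. The prediction $\hat y(x)$ is drawn from $p_t(x)$.

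Let $L(t)=\mathbb E\mathcal L(W_t)$ be the learning curve. We measure its slope in logarithmic time by
$$P(t)=\frac1t\int_0^tL(s)\,ds-L(t)\ \ge0 .$$
For example, $L(t)=at^{-\beta}$ with $\beta<1$ gives $P=\frac{\beta}{1-\beta}L$. For any function $F$, write
$$F^\sharp(t)=\sup_{0<s\le t}\sqrt{s/t}\;|F(s)|$$
for its largest recent value, with the distant past discounted.

Finally, let $Y_t=tb+Z$, where $Z$ is an independent standard Gaussian matrix. This noisy observation of the class–feature correlations is used only in the analysis.

**Theorem 5.1.** *Consider gradient flow with the standard teacher, under the margin condition. Fix $t>0$ and put $\kappa=\min\{P^\sharp(t),\sqrt{K\omega}\}$. Two runs can be coupled with matrices $W_1',W_2'$ such that $W^\star,W_1',W_2'$ are i.i.d. given $Y_t$ and*
$$\mathbb P\big(\hat y_i(x)\ne\arg\max W_i'\varphi(x)\big)\le C\sqrt{\Lambda\kappa},\qquad i=1,2 .$$
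*Moreover, at time $t$,*
$$|\mathbb E\,\mathsf{Acc}-\mathbb E\,\mathsf{Agr}|\le C\sqrt{\Lambda\kappa},\qquad \mathbb E|\mathsf{Acc}-\mathsf{Agr}|\le C\sqrt{\Lambda\,(\kappa+t^{-1/3}\log K)} .$$

For the converse we use the loss form of GDE. Let $X(t)$ be the expected perceptron loss of one run when the labels are replaced by the other run's predictions. Thus $L$ counts errors weighted by their margin, and $X$ counts disagreements weighted in the same way. Put $G=X-L$.

**Theorem 5.2.** *For gradient flow with the standard teacher, on every input distribution and at every $t>0$,*
$$\tfrac18\,G^\sharp(t)\ \le\ P^\sharp(t)\ \le\ C(\log K)^{3/10}\,G^\sharp(t)^{2/5}.$$
*In addition, $P(t)\le24\sqrt{K\omega}$.*

A long tail therefore forces slow learning, and slow learning is equivalent to the loss form of GDE. By Theorem 5.1, under the margin condition, this one scalar equality at recent times already makes the predictions close to those of a posterior sample.

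## 6 From Theorems to Predictions

The first three consequences below are in the setting of Theorem 4.1, with $\varepsilon=9\sqrt{\Lambda\delta}$.

**The source of randomness matters.** Two runs with the same initialization have the same twin. Their expected disagreement is at most $2\varepsilon$, whatever data they see. Independent initializations instead give GDE. This is consistent with the finding of Saxena et al. [13] that, in linear probing, only random head initialization reliably makes agreement track accuracy.

**Merging classes and shifting inputs.** Exchangeability holds separately at every $x$. Evaluate the models on a fixed distribution whose density relative to $\mathcal D$ is at most $R$, after any fixed merging of classes. Expected accuracy and expected agreement then differ by at most $3R\varepsilon$.

**Shared errors.** No free agreement function is needed. The probability that two runs give the same wrong label is within $2\varepsilon$ of
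$$\mathbb E\sum_kh_k^2(1-h_k)=\tfrac12\,\mathbb E\sum_{k\ne l}h_kh_l(h_k+h_l)\le\tfrac12(1-\mathbb EQ).$$
So at most about half of the errors are shared. The fraction is one half when each input is ambiguous between at most two classes.

**Scaling exponents.** In the setting of Theorem 5.2, suppose that $L(s)\le L(t)(t/s)^\beta$ for all $s\le t$, with $\beta\le1/4$. Then
$$P^\sharp(t)\le L(t)\sup_{0<u\le1}\sqrt u\Big(\frac{u^{-\beta}}{1-\beta}-1\Big)\le4\beta L(t).$$
Hence $|X(t)-L(t)|\le32\beta L(t)$. The scaling exponent bounds the relative error of the label-free estimate.

## 7 Conclusion

For linear heads with Gaussian teachers, the long-tail explanation of GDE follows from the training dynamics. The feature spectrum determines when GDE holds for all input distributions. The learning curve determines when its loss form holds for a particular one. In both cases, gradient training produces predictions that are nearly exchangeable with the labels. Appendix B describes what remains open.

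## References

[1] P. Nakkiran, Y. Bansal. Distributional generalization: A new kind of generalization. arXiv:2009.08092.

[2] Y. Jiang, V. Nagarajan, C. Baek, J. Z. Kolter. Assessing generalization of SGD via disagreement. ICLR, 2022.

[3] Y. Jiang, C. Baek, J. Z. Kolter. On the joint interaction of models, data, and features. arXiv:2306.04793.

[4] D. Lee, B. Moniri, X. Huang, E. Dobriban, H. Hassani. Demystifying disagreement-on-the-line in high dimensions. ICML, 2023.

[5] E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta, J. Sorrell. Model agreement via anchoring. arXiv:2602.23360.

[6] D. Babichev, F. Bach. Constant step size stochastic gradient descent for probabilistic modeling. UAI, 2018.

[7] A. Matthews, J. Hron, R. Turner, Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. NIPS Workshop on Advances in Approximate Bayesian Inference, 2017.

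[8] B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.

[9] Z. Wang, C. Holmes. On uncertainty quantification for near-Bayes optimal algorithms. arXiv:2403.19381.

[10] V. Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.

[11] M. Hutter. Learning curve theory. arXiv:2102.04074.

[12] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[13] R. Saxena, T. Kim, A. Mehra, C. Baek, J. Z. Kolter, A. Raghunathan. Predicting the performance of foundation models via agreement-on-the-line. NeurIPS, 2024.

[14] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[15] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

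[16] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

[17] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[18] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[19] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

## A Full Proofs

We repeatedly use $\mathbb E\max_kz_k\le\sqrt{2\log K}$ for $z\sim N(0,I_K)$.

### A.1 Margins

**Lemma A.1.**

(a) *The standard teacher with unit-norm features satisfies the margin condition with $\Lambda=3\sqrt{\log K}$.*

(b) *Assume the margin condition. Let $W'$ have the teacher's law and be independent of $x$. Put $f'=W'\varphi(x)$ and $y'=\arg\max f'$. Let $p$ be any random probability vector, and let $\hat y$ be either a class of largest weight under $p$ or a draw from $p$. Then*
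$$\mathbb P(\hat y\ne y')\le\sqrt{8\Lambda\,\mathbb E\langle y'-p,f'\rangle}.$$

*Proof.* (a) The logits are $z\sim N(0,I_K)$. Let $\gamma$ be the difference between the two largest. A Gaussian change of measure gives
$$\mathbb P(\gamma>u)=\sum_k\mathbb P\big(\arg\max(z-ue_k)=e_k\big)=\mathbb E\,e^{-u\max_kz_k-u^2/2}\ge1-u\sqrt{2\log K}-\tfrac{u^2}2 .$$
This proves the claim for $u\le1$. For $u>1$ it is trivial.

(b) Let $\gamma$ be the margin of $f'$. Then $\langle y'-p,f'\rangle\ge\gamma\,(1-\langle p,y'\rangle)$. Under either prediction rule, the conditional probability of $\hat y\ne y'$ is at most $2(1-\langle p,y'\rangle)$. Therefore
$$\mathbb P(\hat y\ne y')\le\Lambda u+\frac2u\,\mathbb E\langle y'-p,f'\rangle .$$
Optimize over $u$. ∎

### A.2 Rare features act as noise

Fix $r_0>0$ and let $\mathcal R=\{x:r(x)\ge r_0\}$.

**Lemma A.2.** *For a $c$-generic teacher, conditionally on $U$, every fixed square-integrable function $a(x)\in\mathbb R^K$ satisfies*
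$$\mathbb E\big(\mathbb E_x[\mathbf 1_{\mathcal R}\langle a,y-h\rangle]\big)^2\le\frac{\lambda_{c+1}}{r_0^2}\,\mathbb E_x\operatorname{Var}\langle a(x),y(x)\rangle .$$

*Proof.* For $x\in\mathcal R$, let $u_x=(I-\Pi)\varphi(x)/r(x)$. The variable $\langle a(x),y(x)-h(x)\rangle$ is a centered function of $Z^\star u_x\sim N(0,I_K)$. Expand it in orthonormal Hermite polynomials as $\sum_{|\alpha|\ge1}c_\alpha(x)H_\alpha(Z^\star u_x)$. These satisfy
$$\mathbb E[H_\alpha(Z^\star u_x)H_{\alpha'}(Z^\star u_{x'})]=\mathbf 1_{\alpha=\alpha'}\langle u_x,u_{x'}\rangle^{|\alpha|}.$$
The left side of the lemma therefore equals $\sum_\alpha\|\mathbb E_x[\mathbf 1_{\mathcal R}\,c_\alpha u_x^{\otimes|\alpha|}]\|^2$.

The matrix $\mathbb E_x[\mathbf 1_{\mathcal R}u_xu_x^\top]$ has operator norm at most $\lambda_{c+1}/r_0^2$. For any vector-valued $v_x$, Cauchy–Schwarz in each coordinate of $v_x$ gives
$$\|\mathbb E_x[\mathbf 1_{\mathcal R}\,u_x\otimes v_x]\|^2\le\frac{\lambda_{c+1}}{r_0^2}\,\mathbb E_x[\mathbf 1_{\mathcal R}\|v_x\|^2].$$
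Apply this with $v_x=c_\alpha(x)u_x^{\otimes(|\alpha|-1)}$ and sum over $\alpha$. ∎

### A.3 Proof of Theorem 4.1

Put $\theta=(t\lambda_{c+1}\log K)^{1/3}$ and $r_0=\theta/\sqrt{\log K}$. Then $\lambda_{c+1}/r_0^2=\theta/t$. If $\lambda_{c+1}=0$, then $r(x)=0$ almost surely, and we take $\mathcal R$ to be empty.

Let $B=\mathbb E_x[\mathbf 1_{\mathcal R}(y'-y)\varphi^\top]$. Apply Lemma A.2 to each $a=\varphi_ie_k$ and sum over $i$ and $k$, using $\sum_k\operatorname{Var}y_k\le1$. Since $y$ and $y'$ are i.i.d. given $U$,
$$\mathbb E\|B\|^2\le2\theta/t. \tag{1}$$

Write $f'=W'\varphi(x)$ and $f^\star=W^\star\varphi(x)$. Let $\xi$ be the largest entry of $f'-f^\star$ minus its smallest entry. Given $x$, we have $f'-f^\star\sim N(0,2r(x)^2I_K)$. Hence
$$\mathbb E[\xi\,\mathbf 1_{x\notin\mathcal R}]\le4r_0\sqrt{\log K}=4\theta. \tag{2}$$

**Part 1.** We use the classical perceptron potential, with the twin as comparator.

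Let $f=W_j\varphi(x)$, $p=p(f)$ and $\ell=\langle y'-p,f'\rangle\ge0$. The entropy of $p$ is at most $\log K$, so $\langle p,f\rangle\ge\max_kf_k-\tau$. Also $\langle y'-y,f^\star\rangle\le0$. These facts give two lower bounds:
$$\langle p-y,f-f'\rangle=\langle p-y',f\rangle+\ell+\langle y'-y,f-f'\rangle\ge\ell-\tau+\langle y'-y,f-f'\rangle,$$
$$\langle p-y,f-f'\rangle=\langle p-y,f\rangle+\ell-\langle y'-y,f'\rangle\ge\ell-\tau-\xi .$$

Use the first bound on $\mathcal R$ and the second off $\mathcal R$. Put $R_j=\mathbb E\|W_j-W'\|^2$ and $\rho_j=\mathbb E\ell$. We have
$$\langle B,W_j-W'\rangle\ge-t\|B\|^2-\frac{\|W_j-W'\|^2}{4t}.$$
Together with (1) and (2), this gives
$$\mathbb E\langle p-y,f-f'\rangle\ge\rho_j-\tau-6\theta-\frac{R_j}{4t}.$$

The input $x_j$ is independent of $(W^\star,W',W_j)$, and the update has mean squared norm at most $2\eta^2$. Therefore
$$R_{j+1}+2\eta\rho_j\le\Big(1+\frac1{2n}\Big)R_j+2\eta(\tau+\eta+6\theta).$$
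Iterating this for the quantity $R_j+2\eta\sum_{i<j}\rho_i$ yields
$$2\eta\sum_{j<n}\rho_j\le\sqrt e\,\big(R_0+2t(\tau+\eta+6\theta)\big).$$
Since $R_0=\mathbb E\|U\|^2+Kc$, we obtain $\frac1n\sum_j\rho_j\le10\delta$. Lemma A.1(b) now proves Part 1.

**Part 2.** If $y\ne y'$, the teacher's margin is at most $\xi$. By (2),
$$\mathbb P(y\ne y',\,x\notin\mathcal R)\le\inf_{u>0}(\Lambda u+4\theta/u)=4\sqrt{\Lambda\theta}.$$
Jensen's inequality then gives $\mathbb E[\|y-h\|\mathbf 1_{x\notin\mathcal R}]\le4\sqrt{2\Lambda\theta}$.

Let $a$ be a random function with $\|a(x)\|\le1$ that is independent of $Z^\star$ given $U$. Lemma A.2 and $t\ge1$ imply
$$\mathbb E|\mathbb E_x\langle a,y-h\rangle|\le\sqrt{\theta/t}+4\sqrt{2\Lambda\theta}\le7\sqrt{\Lambda\delta}. \tag{3}$$

Now write $\langle y,y'\rangle-\|h\|^2=\langle y',y-h\rangle+\langle h,y'-h\rangle$. By (3) and exchangeability,
$$\mathbb E|\mathbb P_x(y=y')-Q|\le14\sqrt{\Lambda\delta}.$$
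The same bound holds for the agreement of two twins. Part 1 lets us replace each twin by its run.

**Part 3.** The average of $y'$ over the initialization is $h$. Part 1 and Jensen's inequality give $\mathbb E\|\hat h-h\|\le9\sqrt{2\Lambda\delta}$. The map $v\mapsto\langle y-v,g(v)\rangle$ is $(1+\sqrt2)$-Lipschitz on the simplex. Replace $\hat h$ by $h$ and apply (3) with $a=g(h)$. ∎

### A.4 Proof of Theorem 4.2

**Part 1.** Take $c=\min\{d,\lfloor\omega^{1/4}t\rfloor\}$. Then $t\lambda_{c+1}\le\omega^{3/4}$ and $\mathbb E\|U\|^2=Kc$. Thus $\delta\le3K\omega^{1/4}+\eta+\tau$. Apply Theorem 4.1 and Lemma A.1(a).

**Part 2.** Let $\varphi(x)$ be the $i$th basis vector with probability $\lambda_i$. In a given run, let $z$ be the initial logit of the correct class at input $i$ minus that of the wrong class. Then $z\sim N(0,2)$.

Each visit to input $i$ increases this difference by an amount in $[0,2\eta]$. The increase is at least $\eta$ while the prediction is wrong. After $N$ visits, the prediction is therefore wrong if $z<-2\eta N$ and correct if $z>-\eta N$.

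Condition on the teacher, the data and the evaluation step. The two runs then err at input $i$ independently, with probabilities $a_1,a_2\le\frac12$. This input contributes $\lambda_ia_2(1-2a_1)\ge0$ to the conditional expectation of $\mathsf{Acc}-\mathsf{Agr}$.

Take $n=2^l$, and let $M_l$ be the sum of the eigenvalues in $[1/t,2/t]$. If $M_l>0$, then $t\ge1$, and the evaluation step is at least $n/2$ with probability $\frac12$.

At such a step, for an eigenvalue in that interval, $\eta N$ has mean $\mu\in[\frac12,2]$ and variance at most $\eta\mu$. By Chebyshev's inequality, both runs have $\eta N\in[\frac14,3]$ with probability at least $1-16\eta\ge\frac12$. Hence
$$\mathbb E[\mathsf{Acc}-\mathsf{Agr}]\ge\tfrac14\,\mathbb P(z<-6)\,\mathbb P(|z|<\tfrac14)\,M_l .$$

It remains to compare $M=\max_lM_l$ with $\omega$. The eigenvalues in any interval $[v,2v)$ sum to at most $2M$, so there are at most $2M/v$ of them. Summing over $v=\lambda_i,2\lambda_i,4\lambda_i,\dots$ gives $i\le4M/\lambda_i$. Thus $M\ge\omega/4$. ∎

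### A.5 Information in the class–feature correlations

We use three known results.

**Convex gradient flows** [14, Chapter III]. The flow of a finite convex function $\mathcal L$ exists and is unique. Its right derivative is $-g_t$, where $g_t$ is the subgradient of least norm. The norm $\|g_t\|$ is nonincreasing, and $\frac d{dt}\mathcal L(W_t)=-\|g_t\|^2$ almost everywhere. For any $V$ and any $g\in\partial\mathcal L(V)$,
$$\max\{\|W_t-V\|,\ t\|g_t\|\}\le\|W_0-V\|+t\|g\|. \tag{4}$$

**The I-MMSE formula** [15]. Let $\mathcal I(t)$ be the mutual information between $W^\star$ and $Y_t$, and let $m(t)=\mathbb E\|b-\mathbb E[b\mid Y_t]\|^2$. Then $m$ is nonincreasing and
$$\mathcal I(t)=\int_0^ts\,m(s)\,ds\ \ge\ \tfrac12t^2m(t). \tag{5}$$

**Talagrand's inequality** [16]. Any law $\nu$ can be coupled with the standard Gaussian law $\pi$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\pi)$. Optimal couplings can be chosen measurably in $\nu$ [17, Corollary 5.22].

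**Lemma A.3.** *For gradient flow with the standard teacher,*
$$\mathcal I(t)\le t\sqrt{K\omega}\qquad\text{and}\qquad \mathcal I(t)\le68\,tP^\sharp(t).$$

*Proof of the first bound.* In principal coordinates, $b_{ki}=\sqrt{\lambda_i}\,\mathbb E_x[y_k\psi_i]$, where the functions $\psi_i$ are orthonormal in $L^2(\mathcal D)$. Coordinates with $\lambda_i=0$ vanish. Put $a_{ki}=\mathbb E(\mathbb E_x[y_k\psi_i])^2$. Bessel's inequality gives $\sum_{k,i}a_{ki}\le1$.

The Gaussian maximizes entropy at a given second moment. So for any $v>0$,
$$2\mathcal I(t)\le\sum_{k,i}\log(1+t^2\lambda_ia_{ki})\le K\sum_i\log_+\frac{\lambda_i}{v}+t^2v\le\frac{K\omega}v+t^2v .$$
The last step uses $\lambda_i\le\omega/i$ and $\sum_i\log_+(A/i)\le\int_0^A\log(A/u)\,du=A$. Choose $v=\sqrt{K\omega}/t$.

*Proof of the second bound.* For $s\le t$,
$$sP(s)=\int_0^su\,\mathbb E\|g_u\|^2du\ge\tfrac12s^2\,\mathbb E\|g_s\|^2 .$$
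This gives the first inequality below. Integrating it with Minkowski's inequality gives the second:
$$\mathbb E\|g_s\|^2\le2P^\sharp(t)\,t^{1/2}s^{-3/2},\qquad \mathbb E\|W_s-W_0\|^2\le32P^\sharp(t)\sqrt{ts}. \tag{6}$$

We now let the initialization play the role of observation noise. With $Y=sb+W_0$, the pair $(b,Y)$ has the law of $(b,Y_s)$. Let $V$ minimize $\Psi(V)+\|V-Y\|^2/(2s)$. Then $\hat b=(Y-V)/s$ is a function of $Y$ alone, and it lies in $\partial\Psi(V)$.

Put $E=V-W_0=s(b-\hat b)$, so that $-E/s\in\partial\mathcal L(V)$. Monotonicity of $\partial\mathcal L$ between $V$ and $W_s$ gives
$$\langle E-(W_s-W_0),\,-sg_s-E\rangle\ge0 .$$
In general, $\langle E-u,v-E\rangle\ge0$ implies
$$\|E\|^2\le\tfrac12\|E\|^2+\tfrac12\|u+v\|^2-\langle u,v\rangle,$$
which is $\|E\|^2\le\|u\|^2+\|v\|^2$. By (6),
$$s^2m(s)\le\mathbb E\|E\|^2\le34P^\sharp(t)\sqrt{ts}.$$
Substitute this into (5). ∎

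### A.6 Proof of Theorem 5.1

Revealing a few labels or a Gaussian observation is a known way to decouple a posterior [18, 19]. Here we also use it to construct a comparator for the flow.

**Posterior twins.** Let $\mathcal O_q$ consist of $Y_t$ and $q$ fresh labeled examples. Its mutual information with $W^\star$ is at most $\mathcal I(t)+q\log K$.

Independently for each run, transport $W_0$ to a sample $W'$ from the posterior given $\mathcal O_q$, using an optimal coupling. The initializations are independent of $(W^\star,\mathcal O_q)$. Hence $W^\star,W_1',W_2'$ are i.i.d. given $\mathcal O_q$.

The expected divergence of the posterior from the prior equals the mutual information. Talagrand's inequality therefore gives
$$\mathbb E\|W_0-W'\|^2\le2\mathcal I(t)+2q\log K .$$

Let $y'=\arg\max W'\varphi$ and $b'=\mathbb E_x[y'\varphi^\top]$. Then $b'-b\in\partial\mathcal L(W')$ and $\mathbb E\|b'-b\|^2\le2m(t)$. Put $D=\|W_0-W'\|+t\|b'-b\|$. By (5),
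$$\mathbb ED^2\le12\,\mathcal I(t)+4q\log K. \tag{7}$$

**The flow follows its twin.** We have $\langle p_t-y',W_t\varphi\rangle\ge0$. Inequality (4) with $V=W'$ then gives
$$\mathbb E_x\langle y'-p_t,W'\varphi\rangle\le\langle g_t-(b'-b),\,W_t-W'\rangle\le2D^2/t .$$
By (7), Lemma A.1(b) and Lemma A.3,
$$\mathbb P(\hat y\ne y')\le C\sqrt{\Lambda\,(\kappa+q\log K/t)}. \tag{8}$$
Taking $q=0$ proves the coupling statement. Exchangeability then gives the bound on $|\mathbb E\,\mathsf{Acc}-\mathbb E\,\mathsf{Agr}|$.

**Individual tasks.** Define
$$h_q(x)=\mathbb E[y(x)\mid\mathcal O_q],\qquad \Gamma_q(x,x')=\operatorname{Cov}(y(x),y(x')\mid\mathcal O_q).$$
Let $v_q=\mathbb E\|y-h_q\|^2\in[0,1]$. Revealing $y(x')=e_k$ changes $h_q(x)$ by $\Gamma_q(x,x')e_k/h_{q,k}(x')$. Thus
$$v_q-v_{q+1}=\mathbb E\sum_{k:\,h_{q,k}(x')>0}\frac{\|\Gamma_q(x,x')e_k\|^2}{h_{q,k}(x')}\ge\mathbb E\|\Gamma_q\|^2 .$$
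By telescoping, some $q<\lceil t^{2/3}\rceil$ has $\mathbb E\|\Gamma_q\|^2\le t^{-2/3}$. For this $q$, conditional independence gives
$$\mathbb E\big(\mathbb E_x\langle y_1',y-h_q\rangle\big)^2=\mathbb E\big[y_1'(x)^\top\Gamma_q(x,x')\,y_1'(x')\big]\le t^{-1/3}.$$
The same holds with $y_2'$ in place of $y$. Therefore
$$\mathbb E|\mathbb P_x(y_1'=y)-\mathbb P_x(y_1'=y_2')|\le2t^{-1/6}.$$
Combine this with (8). ∎

### A.7 Proof of Theorem 5.2

Put $\ell_K=\sqrt{2\log K}$. For matrices $w$ and $a$, let $S_s(w,a)$ solve $\dot S\in a-\partial\Psi(S)$ with $S_0=w$. Define
$$A_s(w,a)=w+sa-S_s(w,a).$$
This is the time integral of the subgradient of $\Psi$ along the path. The converse rests on its stability under white noise in $a$, with a bound that does not depend on the dimension.

**Lemma A.4.** *Fix $b$, $t>0$ and $\epsilon>0$. For independent standard Gaussian matrices $W_0$ and $Z$,*
$$\mathbb E\|A_t(W_0,b+\epsilon Z/t)-A_t(W_0,b)\|^2\le6\,\ell_K\,\epsilon^2t .$$

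*Proof.* We first reduce to a smooth loss. Replace the maximum in $\Psi$ by $\sigma^{-1}\log\sum_ke^{\sigma f_k}$. The new function is convex, has a bounded continuous Hessian, and exceeds $\Psi$ by an amount in $[0,\tau]$.

By the subgradient inequalities, the two flows with the same $(w,a)$ have squared distance at most $2\tau s$ at time $s$. It thus suffices to prove the lemma for the smoothed function and let $\sigma\to\infty$. We keep the name $\Psi$.

Use tildes for the path with drift $b+\epsilon Z/t$. Then $\tilde A_s-A_s=\epsilon sZ/t-(\tilde S_s-S_s)$. Monotonicity of $\nabla\Psi$ gives
$$\frac d{ds}\,\frac12\|\tilde A_s-A_s\|^2\le\frac{\epsilon s}t\,\langle\nabla\Psi(\tilde S_s)-\nabla\Psi(S_s),Z\rangle .$$
The path $S$ is independent of $Z$. With $v(s)=\mathbb E\langle\tilde A_s,Z\rangle$, we obtain
$$\tfrac12\,\mathbb E\|\tilde A_t-A_t\|^2\le\frac\epsilon t\int_0^ts\,v'(s)\,ds=\epsilon v(t)-\frac\epsilon t\int_0^tv(s)\,ds. \tag{9}$$

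Let $J_{u,s}$ be the propagator from time $u$ to time $s$ of the flow linearized along $\tilde S$. Convexity makes it a contraction. The derivatives of $\tilde A_s$ in $w$ and in $a$ are $I-J_{0,s}$ and $\int_0^s(I-J_{u,s})\,du$, respectively. Gaussian integration by parts gives
$$v(s)=\frac\epsilon t\int_0^s\mathbb E\operatorname{tr}(I-J_{u,s})\,du\ge0,\qquad \mathbb E\operatorname{tr}(I-J_{0,s})=\mathbb E\langle\tilde A_s,W_0\rangle\le\ell_Ks .$$
The last bound holds because $\langle\nabla\Psi(V),W_0\rangle\le\mathbb E_x\max_k(W_0\varphi)_k$ for every $V$.

Any three vectors in a Euclidean unit ball satisfy
$$1-\langle v_1,v_3\rangle\le2(1-\langle v_1,v_2\rangle)+2(1-\langle v_2,v_3\rangle).$$
To see this, extend them to unit vectors by adding mutually orthogonal components, and use the triangle inequality.

Apply this inequality to $e$, $J_{0,u}e$ and $J_{u,t}^\top e$, and sum over $e$ in an orthonormal basis. Since $J_{0,t}=J_{u,t}J_{0,u}$,
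$$\operatorname{tr}(I-J_{u,t})\le2\operatorname{tr}(I-J_{0,u})+2\operatorname{tr}(I-J_{0,t}).$$
Hence $v(t)\le\frac\epsilon t\int_0^t2\ell_K(u+t)\,du=3\ell_K\epsilon t$. Substitute this into (9). ∎

We now prove the theorem. A bar denotes the average over $W_0$ with the teacher fixed. Independence of the two runs and $\bar W_0=0$ give
$$G(t)=-\mathbb E\langle\bar g_t,\bar W_t\rangle,\qquad \mathbb E\|\bar W_t\|^2=2\int_0^tG(s)\,ds. \tag{10}$$

**A flat curve implies GDE.** By (6), (10), Cauchy–Schwarz and Jensen's inequality, $|G(t)|\le8P^\sharp(t)$. Since $(P^\sharp)^\sharp=P^\sharp$, it follows that $G^\sharp\le8P^\sharp$.

**Information bounds the slope.** For any $V$, convexity gives
$$\frac d{ds}\,\frac12\|W_s-V\|^2\le\mathcal L(V)-\mathcal L(W_s).$$
Integrate this over $[0,t]$ with $V=W_t$. Then use $\|W_t-W_0\|\le2D$, which follows from (4), and apply (7) with $q=0$. Neither step needs the margin condition. The result is
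$$tP(t)\le\tfrac12\,\mathbb E\|W_t-W_0\|^2\le24\,\mathcal I(t). \tag{11}$$
With Lemma A.3, this proves $P(t)\le24\sqrt{K\omega}$.

**GDE implies a flat curve.** Fix $N\ge1$ and $s\le t$, and put $u=s/N$. We estimate $b$ from $Y_s$ by running an ensemble on the noisy correlations:
$$\hat b=\frac1u\,\mathbb E_{W_0}A_u(W_0,\,Y_s/s).$$
We have $Y_s/s=b+Z/(Nu)$ and $\mathbb E_{W_0}A_u(W_0,b)=ub-\bar W_u$. Lemma A.4 with $\epsilon=1/N$ therefore gives
$$u^2m(s)\le2\,\mathbb E\|\bar W_u\|^2+12\,\ell_Ku/N^2 .$$
By (10), $\mathbb E\|\bar W_u\|^2\le4G^\sharp(t)\sqrt{tu}$. Hence
$$s\,m(s)\le8N^{3/2}G^\sharp(t)\sqrt{t/s}+12\,\ell_K/N .$$
Integrate using (5), and apply (11) at every time up to $t$. This yields
$$P^\sharp(t)\le384\,N^{3/2}G^\sharp(t)+288\,\ell_K/N .$$

There are three cases.

- If $0<G^\sharp(t)\le\ell_K$, take $N=(\ell_K/G^\sharp(t))^{2/5}$.
- If $G^\sharp(t)=0$, let $N\to\infty$.
- If $G^\sharp(t)>\ell_K$, use $P\le L(0)\le\ell_K$.

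In each case $P^\sharp(t)\le672\,\ell_K^{3/5}\,G^\sharp(t)^{2/5}$. ∎

## B Limitations

The representation is fixed, and training is either single-pass or on the population loss. The experiments in [2, 3] train whole networks for many epochs, where other sources of randomness also matter. Our cross-entropy result needs a large initialization and concerns a typical step. The gradient-flow results hold at every time.

The Gaussian assumption on the teacher's rare weights supplies the exchangeability, and we make no claim for arbitrary labelings. The converse for each individual distribution concerns the loss form of GDE. For the zero–one form, we prove necessity only in the worst case over distributions with a given spectrum.

Finally, we do not claim that the exponents are optimal. Under Zipf's law, $\omega$ is of order $1/\log d$. The spectral bounds therefore identify the limiting behavior but are not numerically informative at practical dimensions.
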